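# The capacity region of skew-symmetric 3-receiver Gaussian MISO broadcast channels with 2-degraded message sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends a message $M_0$ to three receivers and a second message $M_1$ to the first two. We determine the capacity region of real Gaussian channels in which the first two receivers have one antenna each and are exchanged by a reflection of the input that fixes the third receiver and the input constraint. The transmitter and the third receiver may have any number of antennas. On some of these channels neither the traditional inner bound nor the traditional outer bound is tight. The optimal scheme time-shares beams and lets $M_0$ select a rotation of the time axis. The converse rests on a sharp entropy inequality, valid in every dimension, for a random vector perturbed by a term that may depend on it but has conditional mean zero.

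## I. Introduction

Körner and Marton [1] proved that superposition coding is optimal for two receivers with degraded message sets. We study the three-receiver problem in which $Y_1$ and $Y_2$ decode $(M_0,M_1)$ and $Y_3$ decodes only $M_0$. Indirect decoding [2] brings no gain here. The traditional bounds, examined by Nair and Wang [3], are the following.

**Bound 1 (inner).** For any $U\to X\to(Y_1,Y_2,Y_3)$, a rate pair is achievable if, for $j=1,2$,
$$R_0\le I(U;Y_3),\qquad R_1\le I(X;Y_j|U),\qquad R_0+R_1\le I(X;Y_j).$$

**Bound 2 (outer).** Every achievable pair satisfies, for some $(U_1,U_2)\to X\to(Y_1,Y_2,Y_3)$ and $j=1,2$,
$$R_0\le I(U_j;Y_3),\qquad R_0+R_1\le \min\{I(U_j;Y_3)+I(X;Y_j|U_j),\ I(X;Y_j)\}.$$

For Gaussian channels, Bound 1 means the closure over finitely valued $(U,X)$ that meet the input constraint. The usual quantization argument shows that this includes general $(U,X)$.

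Nair and Wang showed that the two bounds differ on a binary skew-symmetric channel. To close the gap they adjoined to every codeword its mirror image, and they concluded that Bound 1 is tight for skew-symmetric channels. Nair and Yazdanpanah [4] later found a product erasure channel on which the two-letter extension of Bound 1 is strictly larger than Bound 1. They left its capacity region open.

The published capacity results that we know for this message structure, such as [5]–[7], are cases where superposition coding is optimal. The Gaussian results among them assume an ordering of the receivers, which is not needed for two receivers [8].

**Remark 1.** The relabeling argument in [3, Sec. III] gives $I(X;Y_1|U_1)=I(X;Y_2|U_2)$. Merging the two auxiliaries requires $I(X;Y_2|U_1)=I(X;Y_2|U_2)$, which does not follow. We borrow the mirrored codebook from [3] but do not use this step. Section V shows that its conclusion fails for Gaussian channels.

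We consider the real Gaussian channel with input $X=(X_a,X_b)\in\mathbb R^d\times\mathbb R^{d'}$ and outputs
$$Y_1=\alpha^TX_a+\beta^TX_b+Z_1,\qquad Y_2=\alpha^TX_a-\beta^TX_b+Z_2,\qquad Y_3=HX_a+Z_3. \tag{1}$$
The noises are standard Gaussian. The vectors $\alpha,\beta$ and the matrix $H$ are arbitrary.

A code must satisfy $\frac1n\sum_i \mathsf E X_iX_i^T\preceq K$ for some $K\in\mathcal K$. Here $\mathcal K$ is a compact convex set of positive semidefinite matrices that is invariant under the reflection $\pi(x_a,x_b)=(x_a,-x_b)$. Total and per-antenna power constraints are examples.

Model (1) covers all skew-symmetric channels with three single-antenna receivers. By this we mean that a linear involution $\pi$ preserves the constraint and, up to the signs of the outputs, exchanges $Y_1,Y_2$ and fixes $Y_3$. Indeed, after replacing $\pi$ by $-\pi$ and $Y_2$ by $-Y_2$ if necessary, the eigenspaces of $\pi$ give (1). We do not treat asymmetric channels, or a third receiver that hears both $X_a$ and $X_b$.

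Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $wC(z/w)=0$ when $w=0$.

**Theorem 1.** The capacity region of (1) is the set of nonnegative pairs satisfying
$$\begin{aligned}
R_0&\le I_0:=\tfrac12\log\det(I+HK_aH^T)-\mathsf E\,C(|HV|^2),\\
R_0+R_1&\le I_0+\mathsf E\,C\big((\alpha^TV)^2\big)+w\,C(\beta^TK_b\beta/w),\\
R_0+R_1&\le C(\alpha^TK_a\alpha+\beta^TK_b\beta)
\end{aligned}$$
for some $\operatorname{diag}(K_a,K_b)\in\mathcal K$ and some random vector $V\in\mathbb R^d$ with $\mathsf E VV^T\preceq K_a$, where $w=\Pr(V=0)$.

By Carathéodory's theorem, $V$ needs at most $d(d+1)/2+4$ values. For two transmit antennas we obtain a Gaussian counterpart of the example in [3].

**Corollary 1.** Let $Y_{1,2}=X_a\pm X_b+Z_{1,2}$ and $Y_3=\sqrt s\,X_a+Z_3$, with $0<s<1$ and antenna powers $p_a,p_b>0$. The capacity region is the union, over $w\in[0,1]$ and $x\ge0$ with $(1-w)x\le p_a$, of the regions
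$$\begin{aligned}
R_0&\le C(sp_a)-(1-w)C(sx),\\
R_0+R_1&\le C(sp_a)+(1-w)[C(x)-C(sx)]+wC(p_b/w),\\
R_0+R_1&\le C(p_a+p_b).
\end{aligned}$$

*Proof.* Define $x$ by $C(x)=\mathsf E[C(V^2)\mid V\ne0]$. Both $y$ and $C(sy)$ are convex functions of $C(y)$; compare [3, Corollary 1]. Hence replacing $V^2$ by $x$ on $\{V\neq0\}$ increases neither $\mathsf EV^2$ nor $\mathsf EC(sV^2)$. ∎

The proof of Theorem 1 has two ingredients. The first is a superposition code whose cloud center includes a rotation of the time axis (Section II). The second, which is the main one, is an entropy inequality that is tight for two different Gaussian inputs at once (Section III). Section IV applies it to the mirrored codebook. Section V compares the result with Bounds 1 and 2.

Throughout, $N$ is a standard Gaussian vector independent of the variables it is added to, and $\operatorname{mmse}(A|B)=\mathsf E|A-\mathsf E[A|B]|^2$.

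## II. Evaluation of the inner bound over many letters

Time-sharing makes the output power uneven in time, which lowers the output entropy. A random rotation, of the kind used in noncoherent communication [9], removes this loss.

### A. Rotating the time axis

**Lemma 1.** Let $\tilde Y$ be a $p\times k$ matrix with independent centered Gaussian columns. Suppose their covariances take finitely many positive definite values in fixed proportions, with average $\Sigma$. If $O$ is an independent, uniformly distributed $k\times k$ orthogonal matrix, then
$$h(\tilde YO)=\tfrac k2\log\det(2\pi e\Sigma)-o(k).$$

*Proof.* We may assume $\Sigma=I$. The entropy deficit is then the relative entropy of $\tilde YO$ with respect to a standard Gaussian matrix. Both laws are invariant under right multiplication by orthogonal matrices. So the deficit equals the relative entropy between their normalized Gram matrices.

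For the standard matrix, the normalized Gram matrix has the Wishart density
$$c_k(\det\Gamma)^{(k-p-1)/2}e^{-k\operatorname{tr}\Gamma/2},$$
where $\log c_k=kp/2+O(\log k)$ by Stirling's formula. For $\Gamma=\tilde Y\tilde Y^T/k$ we have $\mathsf E\operatorname{tr}\Gamma=p$, so the deficit is
$$-h(\Gamma)-\tfrac{k-p-1}2\,\mathsf E\log\det\Gamma+O(\log k).$$

The matrix $\Gamma$ is a sum of finitely many independent scaled Wishart matrices. Its entropy is at least that of one summand, which is $-O(\log k)$. Also $\Gamma\to I$ in probability and $\mathsf E\operatorname{tr}\Gamma^{-1}$ stays bounded, so $\mathsf E\log\det\Gamma\to0$. ∎

### B. Achievability

Fix $K_a,K_b$ and a finitely valued $V$. By moving a little mass to $0$, we may assume that all probabilities are rational and that $w>0$. Let $v_1,\dots,v_k$ list the values of $V$ in their exact proportions. Take independent variables
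$$S_i\sim\mathcal N(0,K_a-\mathsf EVV^T),\qquad G_i\sim\mathcal N(0,1),\qquad G_i'\sim\mathcal N(0,K_b/w).$$
Let $\tilde X$ be the matrix with columns $(S_i+v_iG_i,\ \mathbf 1\{v_i=0\}G_i')$. Apply Bound 1 to $k$ channel uses, with
$$X^k=\tilde XO,\qquad U=(S_1,\dots,S_k,O).$$

The average input covariance is $\operatorname{diag}(K_a,K_b)$. Given $U$, a receiver can undo the rotation and subtract the $S_i$. Hence
$$\begin{aligned}
\tfrac1kI(X^k;Y_j^k|U)&=\mathsf EC\big((\alpha^TV)^2\big)+wC(\beta^TK_b\beta/w),\qquad j=1,2,\\
\tfrac1kI(X^k;Y_3^k|U)&=\mathsf EC(|HV|^2).
\end{aligned}$$

The noise is rotation invariant, so Lemma 1 applies to each output. As $k\to\infty$ it gives
$$\tfrac1kI(U;Y_3^k)\to I_0,\qquad \tfrac1kI(X^k;Y_j^k)\to C(\alpha^TK_a\alpha+\beta^TK_b\beta).$$
Finally, any part of $M_1$ may be sent within the common message. This yields the region of Theorem 1.

## III. An inequality for conditionally centered perturbations

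**Theorem 2.** Let $X$ be a bounded random $d\times n$ matrix. Let $Q\in\mathbb R^n$ be square integrable with $\mathsf E[Q|X]=0$, and let $Z$ be an independent standard Gaussian matrix. For $\lambda\ge1$, $\Lambda\succeq0$ and $\nu\ge0$,
$$\begin{aligned}
&h(X^T\alpha+Q+N)-h(N)-\lambda I(X;HX+Z)\\
&\qquad-\mathsf E\operatorname{tr}(X^T\Lambda X)-\nu\mathsf E|Q|^2\ \le\ n\max\{\Phi_a,\Phi_b\},
\end{aligned}\tag{2}$$
where
$$\Phi_a=\sup_{v\in\mathbb R^d}\big[C((\alpha^Tv)^2)-\lambda C(|Hv|^2)-v^T\Lambda v\big],\qquad \Phi_b=\sup_{q\ge0}[C(q)-\nu q].$$

A Gaussian beam with $Q=0$ gives $\Phi_a$, and a Gaussian $Q$ with $X=0$ gives $\Phi_b$. So the constant is sharp.

For $Q=0$, inequalities of this type are due to Liu and Viswanath [10]. Related questions with an independent $Q$ arise in the work of Zamir and Erez [11] and in Costa's noiseberg scheme [12], which also time-shares two Gaussian inputs. Our converse needs a dependent $Q$ and every $\lambda\ge1$.

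The proof first optimizes $Q$ away. It then interpolates between the two noise levels while varying the coefficient of the entropy, in the spirit of Gross [13].

### A. A relaxation

Let $\mathcal R_T$ be the set of functions
$$r(y)=\exp\{(\varphi(y)-|y|^2/2)/T\},\qquad \varphi:\mathbb R^n\to\mathbb R\text{ convex}.$$
For a bounded random vector $P$ and $0<t\le T$, let $g$ be the density of $Y=P+\sqrt tN$. Define
$$\Psi(P,t,T)=h(Y)+\inf_{r\in\mathcal R_T}\int\Big(g\log\frac gr-g+r\Big).$$
Optimizing over multiples of $r$ shows that $\Psi$ is also the infimum of $-\mathsf E\log r(Y)+\log\int r$ over integrable $r\in\mathcal R_T$. We need three facts.

1. If $\mathsf E[Q|Y]=0$, then $\mathsf E\varphi(Y+Q)\ge\mathsf E\varphi(Y)$. Gibbs' inequality therefore gives
$$h(Y+Q)\le\Psi(P,t,T)+\mathsf E|Q|^2/(2T). \tag{3}$$

2. The function $t\log g(y)+|y|^2/2$ is convex, so $g^{t/T}\in\mathcal R_T$. Thus $\Psi-h(Y)\to0$ if $t$ and $T$ tend to a common positive limit while $P$ stays uniformly bounded.

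3. The infimum is attained, and $\Psi$ is lower semicontinuous in $(P,t,T)$, with uniform convergence for $P$. Indeed, the integrand is nonnegative and at least $g(|\log(g/r)|-1)$. Along a sequence with bounded values, the convex functions $\varphi$ are therefore bounded in $L^1_{\rm loc}$. A subsequence converges locally uniformly, and Fatou's lemma applies.

### B. The minimizer

Fix $P$ and $t<T$. The next lemma uses the duality between convex functions and martingale couplings, as in weak optimal transport [14].

**Lemma 2.** There is a minimizer $r$ that is a probability density and whose $\varphi$ is Lipschitz. There is also a vector $W$ with density $r$ such that $P\to Y\to W$ is a Markov chain and, almost surely,
$$\mathsf E[W|Y]=Y,\qquad \nabla\varphi(W)=\nabla\varphi(Y).$$

*Proof.* Take a minimizer. Let $\tilde\varphi$ be the supremum of the affine functions supporting $\varphi$ at points of a ball centered at $0$. It is Lipschitz, it is at most $\varphi$, and it equals $\varphi$ on the ball. It also dominates a fixed affine function supporting $\varphi$ at $0$.

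Since $T>t$, a large enough ball gives $g\le\tilde r\le r$ outside the ball. The integrand increases in $r$ when $r\ge g$, so $\tilde r$ is also a minimizer. We use it from now on.

The variations $\varphi+\varepsilon f$ and $(1\pm\varepsilon)\varphi$ give
$$\int(r-g)f\ge0\ \text{ for all Lipschitz convex }f,\qquad \int(r-g)\varphi=0. \tag{4}$$
Taking $f=\pm1$ shows that $\int r=1$. By Strassen's theorem [15], the first condition in (4) yields a coupling with $\mathsf E[W|Y]=Y$. We draw $W$ independently of $P$ given $Y$.

By the second condition, the nonnegative variable $\varphi(W)-\varphi(Y)-\nabla\varphi(Y)\cdot(W-Y)$ has mean zero. Hence $\nabla\varphi(Y)$ is a subgradient of $\varphi$ at $W$. Since $W$ has a density, $\varphi$ is almost surely differentiable there. ∎

Write $\xi=\nabla\varphi(Y)=\nabla\varphi(W)$ and $\bar Y=\mathsf E[Y|\xi]=\mathsf E[W|\xi]$. Put
$$S_Y=-\nabla\log g(Y)=\mathsf E[Y-P|Y]/t,\qquad S_W=-\nabla\log r(W)=(W-\xi)/T.$$
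Integration by parts gives $\mathsf E\,Y\cdot S_Y=\mathsf E\,W\cdot S_W=n$.

A map $\zeta:\mathbb R^n\to\mathbb R^n$ is *monotone* if $(\zeta(c)-\zeta(c'))\cdot(c-c')\ge0$ for all $c,c'$. The following two claims are proved in the Appendix.

**Claim 1.** For every Lipschitz monotone $\zeta$,
$$\mathsf E\,\zeta(\xi)\cdot S_W\ge\mathsf E\,\zeta(\xi)\cdot S_Y.$$
The same inequality holds with $\bar Y$ in place of $\zeta(\xi)$.

Let $\mu_{c,\theta,s}$ be the law of $G\sim\mathcal N(\theta,sI)$ given $\nabla\varphi(G)=c$. We fix these laws for $(\theta,s)=(0,1)$ and obtain the others by reweighting with the ratio of Gaussian densities. The laws of $\nabla\varphi(G)$ all have the same null sets, so "almost every $c$" is unambiguous.

**Claim 2.** For almost every $c$ and all $\theta,s$, the covariance matrix of $\mu_{c,\theta,s}$ is at most $sI$.

In the rest of this section, put
$$z=\mathsf E|W-Y|^2,\qquad w=\frac z{T-t},\qquad J=\frac{\mathsf E\,(Y-\xi)\cdot S_Y}T,\qquad S=\frac{\mathsf E[Y-\xi\mid P]}T.$$
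The number $w$ acts as a count of the dimensions that the perturbation uses. The next lemma says that $W$ keeps a full variance $T$ for each of them.

**Lemma 3.** We have $J\ge\mathsf E|S_W|^2$ and $\operatorname{mmse}(W|\xi)\ge\operatorname{mmse}(W|P,\xi)\ge Tw$.

*Proof.* Claim 1 with $\zeta(c)=c$ gives $TJ\ge n-\mathsf E\,\xi\cdot S_W=T\,\mathsf E|S_W|^2$. Claim 1 with $\bar Y$ gives
$$\frac1t\,\mathsf E(Y-\bar Y)\cdot(Y-P)=\mathsf E(Y-\bar Y)\cdot S_Y\ge\mathsf E(W-\bar Y)\cdot S_W=\frac1T\operatorname{mmse}(W|\xi).$$

Let $\hat Y=\mathsf E[Y|P,\xi]$, which is the mean of $\mu_{\xi,P,t}$. Then
$$\mathsf E(Y-\bar Y)\cdot(Y-P)=\operatorname{mmse}(Y|P,\xi)+\mathsf E(\hat Y-\bar Y)\cdot(\hat Y-P).$$
We show that the last term is nonpositive. The Jacobian in $\theta$ of the mean of $\mu_{c,\theta,t}$ is its covariance divided by $t$. By Claim 2, this lies between $0$ and $I$. So if $(P',\hat Y')$ is a conditionally independent copy of $(P,\hat Y)$ given $\xi$, the last term equals
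$$\tfrac12\mathsf E\big[|\hat Y-\hat Y'|^2-(\hat Y-\hat Y')\cdot(P-P')\big]\le0.$$

Consequently
$$\operatorname{mmse}(W|P,\xi)-z=\operatorname{mmse}(Y|P,\xi)\ge\tfrac tT\operatorname{mmse}(W|\xi)\ge\tfrac tT\operatorname{mmse}(W|P,\xi).$$
Rearranging proves the lemma. ∎

### C. Two inequalities at the minimizer

For $u>0$ put
$$\omega=n-w,\qquad \Delta=u\Big(J-\frac wT\Big)-\omega,$$
$$\psi=\frac12\Big(\log(2\pi T)+\frac tT\Big),\qquad \gamma=\frac12\Big(\log\frac uT+1-\frac tT\Big).$$

**Lemma 4.** For every $u>0$,
$$2u\,\mathsf E\,P\cdot S-u^2\,\mathsf E|S|^2\ \ge\ \omega(u-t)-u\Delta, \tag{5}$$
$$\Psi(P,t,T)-n\psi\ \ge\ \omega\gamma-\Delta/2. \tag{6}$$

*Proof.* Let $R=W-uS_W=(1-u/T)W+(u/T)\xi$. Expanding the square and using Lemma 3,
$$\mathsf E|R|^2\le\mathsf E|P|^2+nt+z-2nu+u^2J.$$
On the other hand $\mathsf E[R|P]=P-uS$. So Lemma 3 also gives
$$\mathsf E|R|^2\ge\mathsf E|P-uS|^2+\operatorname{mmse}(R|P,\xi)\ge\mathsf E|P-uS|^2+(u-T)^2w/T.$$
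Comparing the two bounds and substituting $z=(T-t)w$ gives (5).

For (6), let $Z_\sigma=\sqrt\sigma W+N'$, with a fresh standard Gaussian $N'$. Let $S'=S_W-\sqrt\sigma N'$. This is minus the score of the posterior law of $W$ given $Z_\sigma$, so $\mathsf E[S'|Z_\sigma]=0$. Moreover
$$\mathsf E\,W\cdot S'=n,\qquad \mathsf E|S'|^2=\mathsf E|S_W|^2+n\sigma,\qquad R=(1+u\sigma)W-uS'-u\sqrt\sigma Z_\sigma.$$
It follows that
$$\frac{\operatorname{mmse}(R|Z_\sigma)}{(1+u\sigma)^2}=\operatorname{mmse}(W|Z_\sigma)-\frac{nu}{1+u\sigma}+\frac{u(u\,\mathsf E|S_W|^2-n)}{(1+u\sigma)^2}.$$
By the I-MMSE formula [16], the first two terms on the right integrate over $\sigma>0$ to $2h(W)-n\log(2\pi eu)$. Hence
$$2h(W)-n\log(2\pi eu)+u\,\mathsf E|S_W|^2-n=\int_0^\infty\frac{\operatorname{mmse}(R|Z_\sigma)}{(1+u\sigma)^2}\,d\sigma. \tag{7}$$
This is a form of the formula for the log-Sobolev deficit in [17].

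Let $M(\sigma)=\operatorname{mmse}(W|Z_\sigma,\xi)$. On the set $\{\nabla\varphi=c\}$ the function $\varphi$ is affine with slope $c$. So the law of $W$ given $(Z_\sigma,\xi)$ has the form $\mu_{\xi,\theta,s}$ with $s=T/(1+\sigma T)$. The formula for the derivative of the MMSE [18] and Claim 2 give
$$M'(\sigma)=-\mathsf E\operatorname{tr}\big[\operatorname{Cov}(W|Z_\sigma,\xi)^2\big]\ge-\frac{T}{1+\sigma T}M(\sigma).$$
Since $M(0)\ge Tw$, we get $M(\sigma)\ge Tw/(1+\sigma T)$.

Also $\operatorname{mmse}(R|Z_\sigma)\ge(1-u/T)^2M(\sigma)$. Evaluating the integral, the right side of (7) is at least
$$w\big(u/T-1-\log(u/T)\big).$$
Finally, $\Psi=-\mathsf E\log r(Y)=h(W)-z/(2T)$ by (4), and $\mathsf E|S_W|^2\le J$. Substituting these gives (6). ∎

### D. Interpolation

For $T\ge1$ let
$$m(T)=\tfrac12(\log T-1+1/T)=\max_{q\ge0}\,[C(q)-q/(2T)].$$
This function increases from $0$ to $\infty$.

**Lemma 5.** Let $A,B$ be bounded random vectors in $\mathbb R^n$, with any joint law. Let $\lambda\ge1$ and $\ell,x,t_1>0$. Suppose that
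$$\frac1{x+1}=\frac\lambda{x+t_1}+2\ell,\qquad \frac P{x+1}=\frac{\lambda A}{x+t_1}+2\ell B. \tag{8}$$
Then $\Phi:=C(x)-\lambda C(x/t_1)-\ell x$ is positive. If $m(T_0)=\Phi$, then
$$\Psi(P,1,T_0)\le h(N)+n\Phi+\lambda I(A;A+\sqrt{t_1}N)+\ell\,\mathsf E|B|^2.$$

*Proof.* **The path.** For $\tau\in[0,1]$ let $\rho=1+(\lambda-1)\tau$. Define $t$, $u=x+t$ and $P_\tau$ by
$$\frac\rho u=\frac1{x+1}-2\ell\tau,\qquad \frac\rho uP_\tau=\frac P{x+1}-2\ell\tau B.$$
By (8), the pair $(P_\tau,t)$ runs from $(P,1)$ to $(A,t_1)$. Writing dots for derivatives in $\tau$,
$$\rho\dot t/u=\dot\rho+2\ell u,\qquad \rho\dot P_\tau=2\ell u(P_\tau-B). \tag{9}$$

The first identity gives
$$\frac d{d\tau}\big[\rho C(x/t)+\ell\tau x\big]=\dot\rho\Big[C(x/t)-\frac x{2t}\Big]-\frac{\ell x^2}t<0.$$
In particular $\Phi>0$. Since $\gamma=C(x/t)-m(T/t)$, we can define $T\ge t$ by
$$\rho\gamma+\ell\tau x=\lambda C(x/t_1)+\ell x. \tag{10}$$
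On $[0,1)$ the function $T$ is smooth and exceeds $t$. It starts at $T_0$ and tends to $t_1$.

Put
$$F(\tau)=\rho\,[\Psi(P_\tau,t,T)-n\psi]+\ell\tau\,\mathsf E|B|^2.$$
Then $F(0)=\Psi(P,1,T_0)-h(N)-n\Phi$. By Fact 2 of Section III-A,
$$\lim_{\tau\to1}F(\tau)=\lambda I(A;A+\sqrt{t_1}N)+\ell\,\mathsf E|B|^2.$$
It therefore suffices to prove that $F(0)\le F(\tau)$ for $\tau<1$.

**The derivative.** Fix $\tau\in(0,1)$ and take the minimizer $r$ of Lemma 2 at $\tau$. At a nearby point $\tau'$, the function $r^{\kappa}$ with $\kappa=T(\tau)/T(\tau')$ is admissible. So $\Psi$ at $\tau'$ is at most
$$-\kappa\,\mathsf E\log r\big(P_{\tau'}+\sqrt{t(\tau')}\,N\big)+\log\int r^\kappa,$$
with equality at $\tau'=\tau$. The gradient of $\log r$ grows at most linearly, so we may differentiate under the integrals. Using (4), the derivative at $\tau$ is
$$\dot t\,J/2+\dot Tz/(2T^2)+\mathsf E\,\dot P_\tau\cdot S.$$

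Thus $F$ is touched from above at $\tau$ by a function $\tilde F$ whose derivative there is
$$\dot\rho(\Psi-n\psi)+\rho\Big[\dot t\,\frac{J-n/T}2+\dot T\,\frac{z-n(T-t)}{2T^2}\Big]+\ell\,\mathsf E\big[2u(P_\tau-B)\cdot S+|B|^2\big].$$
We treat the three terms in turn.

- By (6), the first is at least $\dot\rho(\omega\gamma-\Delta/2)$.
- By the definitions of $\omega$, $\Delta$ and $\gamma$, the second equals $\rho[\omega\dot\gamma+\dot t\Delta/(2u)]$.
- Since $|B|^2-2uB\cdot S\ge-u^2|S|^2$, inequality (5) shows that the third is at least $\ell(\omega x-u\Delta)$.

Their sum is at least
$$\omega\,\frac d{d\tau}(\rho\gamma+\ell\tau x)+\frac\Delta2\Big(\frac{\rho\dot t}u-\dot\rho-2\ell u\Big),$$
which is zero by (9) and (10).

**Conclusion.** Fix $\tau_1<1$ and $\varepsilon>0$. By Fact 3, the function $F(\tau)+\varepsilon\tau$ attains its minimum on $[0,\tau_1]$. The derivative bound shows that it takes smaller values just to the left of any $\tau>0$. So the minimum is at $0$. Letting $\varepsilon\to0$ gives $F(0)\le F(\tau_1)$. ∎

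### E. Proof of Theorem 2

If $\alpha=0$, the Gaussian maximum entropy bound gives (2). So assume that $\alpha\ne0$ and that the right side of (2) is finite.

We may also assume $H^TH\succ0$ and $\Lambda\succ0$. To arrange this, append the rows $\varepsilon I$ to $H$ and add $\varepsilon I$ to $\Lambda$. The right side of (2) does not increase, and the left side changes by $O(\varepsilon)$.

Fix $\Phi>\max\{\Phi_a,\Phi_b\}$. Multiplying $H$ and $\Lambda$ by $\delta\in(0,1]$ can only increase the left side of (2). The resulting $\Phi_a$ is continuous in $\delta$ and tends to infinity as $\delta\to0$. We may therefore assume $\Phi_a=\Phi>0$.

Let $v$ attain $\Phi_a$. Then $x=(\alpha^Tv)^2>0$, and the gradient at $v$ vanishes:
$$\frac{(\alpha^Tv)\alpha}{1+x}=\frac{\lambda H^THv}{1+|Hv|^2}+2\Lambda v. \tag{11}$$
Set $t_1=x/|Hv|^2$, $\ell=v^T\Lambda v/x$, and
$$P=X^T\alpha,\qquad A=\frac{\alpha^Tv}{|Hv|^2}X^TH^THv,\qquad B=\frac{\alpha^Tv}{v^T\Lambda v}X^T\Lambda v.$$
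Multiplying (11) by $v^T$ and by $X^T$ gives the two identities in (8). The constant $\Phi$ of Lemma 5 is the present $\Phi$.

Projecting the columns of $HX+Z$ on $Hv$ gives
$$I(A;A+\sqrt{t_1}N)\le I(X;HX+Z).$$
The Cauchy–Schwarz inequality gives $\ell|B|^2\le\operatorname{tr}(X^T\Lambda X)$. Finally, $m(T_0)=\Phi>\Phi_b$ forces $1/(2T_0)<\nu$.

By (3) and Lemma 5, the left side of (2) is at most $n\Phi$. Now let $\Phi$ decrease to the original value of $\max\{\Phi_a,\Phi_b\}$. ∎

## IV. Revisiting the outer bound

Let $\mathcal D$ be the set of tuples $(f_1,f_3,K_a,z)$ with the following property. There are a number $D\ge0$ and a random pair $(V,q)$, with $q\ge0$ and $qV=0$, such that
$$\begin{aligned}
f_1&\le D+\mathsf EC\big((\alpha^TV)^2+q\big), &\qquad K_a&\succeq\mathsf EVV^T,\\
f_3&\ge D+\mathsf EC(|HV|^2), & z&\ge\mathsf Eq.
\end{aligned}\tag{12}$$

Mixing laws shows that $\mathcal D$ is convex. It is also closed. Along a convergent sequence of tuples, $D$ is bounded and the laws of $(V,q)$ are tight. The logarithmic terms are uniformly integrable, and Fatou's lemma handles the two moment constraints.

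**Lemma 6.** Let $(U,X^n)$ be finitely valued, with $\frac1n\sum_i\mathsf EX_iX_i^T\preceq K$. Let $K_a,K_b$ be the diagonal blocks of $K$, and put
$$f_1=\tfrac1n\min_{j=1,2}I(X^n;Y_j^n|U),\qquad f_3=\tfrac1nI(X^n;Y_3^n|U).$$
Then $(f_1,f_3,K_a,\beta^TK_b\beta)\in\mathcal D$.

*Proof.* Following [3], send $X^n$ or its mirror image according to an independent fair sign $\epsilon$. Receiver 1 then sees $P+Q+N$, where $P_i=\alpha^TX_{a,i}$ and $Q_i=\epsilon\beta^TX_{b,i}$. Conditioning on $\epsilon$ shows that
$$nf_1\le h(P+Q+N|U)-h(N).$$

The random sign gives $\mathsf E[Q|X_a^n,U]=0$. So Theorem 2 applies for each value of $U$. With $z=\beta^TK_b\beta$, it gives
$$f_1-\lambda f_3-\operatorname{tr}\Lambda K_a-\nu z\le\max\{\Phi_a,\Phi_b\} \tag{13}$$
for all $\lambda\ge1$, $\Lambda\succeq0$ and $\nu\ge0$.

Suppose that the tuple lies outside $\mathcal D$. Then some functional $\eta f_1-\lambda f_3-\operatorname{tr}\Lambda K_a-\nu z$ exceeds at this tuple its supremum over $\mathcal D$. That supremum is finite only if $\lambda\ge\eta\ge0$, $\Lambda\succeq0$ and $\nu\ge0$.

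If $\eta=0$, the supremum is zero while the value at our tuple is nonpositive. Otherwise we may scale so that $\eta=1$. The supremum is then $\max\{\Phi_a,\Phi_b\}$, which contradicts (13). ∎

*Converse of Theorem 1.* Take a sequence of codes achieving $(R_0,R_1)$ and set $U=M_0$. Pass to a subsequence along which $f_1$, $f_3$ and the constraint matrix $K\in\mathcal K$ converge. By convexity and symmetry of $\mathcal K$,
$$\operatorname{diag}(K_a,K_b)=\tfrac12(K+\pi K\pi)\in\mathcal K.$$

Fano's inequality and the maximum entropy bound give, in the limit,
$$R_0\le\tfrac12\log\det(I+HK_aH^T)-f_3,\qquad R_1\le f_1,$$
$$R_0+R_1\le C(\alpha^TK_a\alpha+\beta^TK_b\beta).$$
For the last inequality we averaged the bounds for $Y_1$ and $Y_2$ and used the concavity of $C$, which cancels the cross terms.

By Lemma 6 and closedness, the limit tuple satisfies (12). Since $q$ vanishes outside $\{V=0\}$, Jensen's inequality gives
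$$\mathsf EC\big((\alpha^TV)^2+q\big)\le\mathsf EC\big((\alpha^TV)^2\big)+wC(\beta^TK_b\beta/w),$$
where $w=\Pr(V=0)$. Thus $R_1$ is at most $D$ plus the right side, and $R_0\le I_0-D$. These imply the first two inequalities of Theorem 1. ∎

**Remark 2.** Suppose that finitely many pairs of receivers, with outputs $\alpha^TX_a\pm\beta_j^TX_b+Z_{j,\pm}$, decode both messages. Then Theorem 1 holds with $\min_j\beta_j^TK_b\beta_j$ in place of $\beta^TK_b\beta$. The same code works, and the converse is applied to a minimizing $j$.

## V. Comparison with the traditional bounds

**Corollary 2.** Consider the channel of Corollary 1 with $s<1/(1+p_b)$.

(a) Bound 2 is strictly larger than the capacity region.

(b) Fix $k\ge1$. If $p_a$ is small enough, depending on $k$, $s$ and $p_b$, then the $k$-letter extension of Bound 1 is strictly smaller than the capacity region.

*Proof of (a).* Let $X\sim\mathcal N(0,\operatorname{diag}(p_a,p_b))$ and
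$$v_\pm=\big(\sqrt{\theta p_a},\ \pm\sqrt{(1-\theta)p_b}\big).$$
Since $v_\pm v_\pm^T\preceq\operatorname{diag}(p_a,p_b)$, there are Gaussian $U_1,U_2$ given which $X$ has covariance $v_+v_+^T$ and $v_-v_-^T$, respectively.

The hypothesis on $s$ says that $C(sp_a)+C(p_b)<C(p_a+p_b)$. So for small $\theta$, Bound 2 contains a pair with
$$R_0=C(sp_a)-O(\theta),\qquad R_0+R_1\ge C(sp_a)+C(p_b)+c\sqrt\theta,$$
where $c>0$ is fixed.

In Corollary 1, this value of $R_0$ forces $(1-w)C(sx)=O(\theta)$. Now $C(x)\le C(sx)/s$ and $wC(p_b/w)\le C(p_b)$. Hence an achievable pair with this $R_0$ has sum rate at most $C(sp_a)+C(p_b)+O(\theta)$. ∎

*Proof of (b).* Let $\nu=1/(2(1+p_b))$. Fix $\theta\in(0,1)$ with $s/2+\theta\nu<\nu$. In Corollary 1 take $x=p_b$ and $1-w=\theta p_a/p_b$, and put
$$R_1^*=(1-w)C(p_b)+wC(p_b/w)=C(p_b)+\theta\nu p_a+O(p_a^2).$$
For small $p_a$ we have $C(sp_a)+R_1^*<C(p_a+p_b)$, so the last constraint is inactive at this private rate. The largest common rate $R_0^*$ achievable with $R_1^*$ therefore satisfies
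$$C(sp_a)-R_0^*\le\theta p_a\,C(sp_b)/p_b. \tag{14}$$

Suppose that a sequence of finitely valued $(U,X^k)$ approaches $(R_0^*,R_1^*)$ in the $k$-letter bound. Pass to a subsequence along which
$$\tfrac1kI(X^k;Y_3^k|U)\to f_3,\qquad \tfrac1k\operatorname{mmse}(X_a^k|U)\to p.$$
By Lemma 6 and Theorem 1, the pair $(C(sp_a)-f_3,R_1^*)$ is achievable. The maximality of $R_0^*$ then forces
$$f_3=C(sp_a)-R_0^*,\qquad I(X^k;Y_3^k)\to kC(sp_a).$$
So $Y_3^k$ becomes Gaussian, and $X_a^k$ converges in law to $\mathcal N(0,p_aI)$. Together with the power constraint, this makes $|X_a^k|^2$ uniformly integrable.

Averaging the maximum entropy bounds for $Y_1$ and $Y_2$ gives
$$R_1^*\le C(p_b+p)\le C(p_b)+\nu p.$$
Hence $p\ge\theta p_a-O(p_a^2)$.

Next, condition on the event $\mathcal E=\{|X_a^k|\le L\}$. The I-MMSE formula and the formula for the derivative of the MMSE give
$$I(X^k;Y_3^k|U)\ge\frac s2\Big(\operatorname{mmse}(X_a^k|U)-4\mathsf E\big[|X_a^k|^2\mathbf 1_{\mathcal E^c}\big]\Big)-\frac{s^2}4\mathsf E\big[|X_a^k|^4\mathbf 1_{\mathcal E}\big].$$
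Take the limit along the sequence and then let $L\to\infty$. This gives
$$f_3\ge sp/2-s^2(k+2)p_a^2/4\ge\theta p_a\,s/2-O(p_a^2).$$
Since $C(sp_b)/p_b<s/2$, this contradicts (14) for small $p_a$. ∎

## Appendix

### A. Proof of Claim 1

We must show that
$$-\int\zeta(\nabla\varphi)\cdot\nabla(r-g)\ge0. \tag{15}$$
We do so by moving $\varphi$ through convex functions with velocity $\operatorname{div}\zeta(\nabla\varphi)$ and applying (4).

Since $\nabla\varphi$ is bounded, we may mollify $\zeta$ and add a small multiple of the identity. So assume that $\zeta$ is smooth, that its derivatives of each positive order are bounded, and that the symmetric part $a$ of its Jacobian is uniformly positive definite.

Let $\varphi_\delta(y)=\mathsf E\varphi(y+\delta N)$. On $[0,1]\times\mathbb R^n$ consider
$$\partial_sf=\operatorname{div}\zeta(\nabla f)=\operatorname{tr}\big(a(\nabla f)\nabla^2f\big),\qquad f(0,\cdot)=\varphi_\delta.$$
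For the unknown $f-\varphi_\delta$, this is a uniformly parabolic equation in divergence form with zero initial data. Its coefficients $\zeta(p+\nabla\varphi_\delta(y))$ have bounded derivatives. By [19, Ch. V, Thm. 8.1], it has a classical solution for which $f-\varphi_\delta$, $\nabla f$ and $\nabla^2f$ are bounded and continuous.

**Each $f(s,\cdot)$ is convex.** We use the maximum principle argument of [20], [21]. If convexity fails, then for some $\varepsilon>0$ and all small $\eta>0$ the function
$$2f\Big(s,\frac{y+y'}2\Big)-f(s,y)-f(s,y')-\varepsilon s-\eta(|y|^2+|y'|^2)$$
has a positive maximum, necessarily at some $s>0$.

The first three terms together are at most $4\sup|f-\varphi_\delta|$. So $\eta|y|$ and $\eta|y'|$ are $O(\sqrt\eta)$ at the maximum. The first-order conditions then show that the gradients of $f$ at the three points differ by $O(\sqrt\eta)$. Translating $y$ and $y'$ together gives
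$$2\nabla^2f\Big(s,\frac{y+y'}2\Big)-\nabla^2f(s,y)-\nabla^2f(s,y')\preceq4\eta I.$$
The derivative in $s$ is nonnegative at the maximum. Since $a$ is Lipschitz and $\nabla^2f$ is bounded, the equation yields $\varepsilon\le O(\sqrt\eta)$. This is false for small $\eta$.

**Passing to the limit.** The convex function $f(s,\cdot)$ is at bounded distance from $\varphi$, so it has the same Lipschitz constant. Convexity also gives $\partial_sf\ge0$, and hence $f\ge\varphi_\delta\ge\varphi$. Integrating the equation by parts against the Gaussian density gives
$$\mathsf E[f(s,N)-\varphi(N)]=O(s+\delta).$$
So $f(s,\cdot)\to\varphi$ locally uniformly as $(s,\delta)\to0$. By convexity, the gradients converge almost everywhere.

Take $\delta=s_0^2$. By (4),
$$0\le\int(r-g)f(s_0,\cdot)=O(s_0^2)-\int_0^{s_0}\!\!\int\zeta(\nabla f)\cdot\nabla(r-g)\,dy\,ds.$$
Divide by $s_0$ and let $s_0\to0$. Dominated convergence gives (15).

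**The case of $\bar Y$.** It suffices to approximate $\bar Y$ in $L^2$ by Lipschitz monotone functions of $\xi$. The set $\{y:\xi\in\partial\varphi(y)\}$ is closed and convex, and it contains $Y$. Hence $\xi\in\partial\varphi(\bar Y)$.

The map $F_\varepsilon=(\partial\varphi+\varepsilon I)^{-1}$ is single valued and defined everywhere. It satisfies $F_\varepsilon(\xi+\varepsilon\bar Y)=\bar Y$ and
$$(F_\varepsilon(p)-F_\varepsilon(p'))\cdot(p-p')\ge\varepsilon|F_\varepsilon(p)-F_\varepsilon(p')|^2. \tag{16}$$

Choose a Lipschitz map $b$, with constant $L$, such that $\mathsf E|b(\xi)-\bar Y|^2$ is as small as desired. Put $\zeta_0(c)=F_\varepsilon(c+\varepsilon b(c))$. By (16), $F_\varepsilon$ is $1/\varepsilon$-Lipschitz, so
$$|\zeta_0(\xi)-\bar Y|\le|b(\xi)-\bar Y|.$$
With $D=\zeta_0(c)-\zeta_0(c')$, inequality (16) also gives
$$D\cdot(c-c')\ge\varepsilon|D|^2-\varepsilon D\cdot(b(c)-b(c'))\ge-\varepsilon L^2|c-c'|^2/4.$$
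Therefore $\zeta_0(c)+\varepsilon L^2c/4$ is Lipschitz and monotone. Since $\xi$ is bounded, the added term vanishes as $\varepsilon\to0$. ∎

### B. Proof of Claim 2

Let $G$ be standard Gaussian. Let $G'$ have finite relative entropy $D(G'\|G)$, and suppose that $\nabla\varphi(G')$ has the same law as $\nabla\varphi(G)$. We first construct a coupling with
$$\nabla\varphi(G)=\nabla\varphi(G')\quad\text{and}\quad\mathsf E|G-G'|^2\le2D(G'\|G). \tag{17}$$

The vector $\xi_\delta=\nabla\varphi(G)+\delta N$ has a density. By Brenier's theorem [22, Thm. 6.2.4], gradients of convex functions map it to vectors $G_0$ and $G_1$ with the laws of $G$ and $G'$. Put $G_s=(1-s)G_0+sG_1$. Entropy is concave along such an interpolation [22, Prop. 9.3.9], so
$$h(G_s)\ge(1-s)h(G)+sh(G').$$
Adding the second moments gives
$$0\le D(G_s\|G)\le sD(G'\|G)-\tfrac12s(1-s)\,\mathsf E|G_0-G_1|^2.$$
Dividing by $s$ and letting $s\to0$ gives $\mathsf E|G_0-G_1|^2\le2D(G'\|G)$.

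Now take a weak limit $(\xi,G,G')$ of $(\xi_\delta,G_0,G_1)$ along a sequence $\delta\to0$. The inequality persists by Fatou's lemma. Both $(\xi,G)$ and $(\xi,G')$ are optimal couplings for the quadratic cost, by stability of optimality [22, Prop. 7.1.3]. Since $G$ and $G'$ have densities, uniqueness in Brenier's theorem gives $\xi=\nabla\varphi(G)=\nabla\varphi(G')$. This proves (17).

Let $\sigma(c)$ be the largest eigenvalue of the covariance of $\mu_{c,0,1}$, and let $v(c)$ be a measurable unit eigenvector for it. Suppose that $\sigma>1$ on a set $\mathcal E$ of positive probability. Shrinking $\mathcal E$, we may assume that $\int e^{2|y|}\,d\mu_{c,0,1}$ is bounded on it.

Define $G'$ by keeping the law of $\nabla\varphi$ fixed and, for $c\in\mathcal E$, tilting $\mu_{c,0,1}$ by $e^{\varepsilon v(c)\cdot y}$ and renormalizing. On $\mathcal E$ the conditional mean moves by $\varepsilon\sigma(c)v(c)+O(\varepsilon^2)$. Also
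$$2D(G'\|G)=\varepsilon^2\,\mathsf E[\sigma\mathbf 1_{\mathcal E}]+O(\varepsilon^3).$$
Apply Jensen's inequality to (17), conditionally on $\nabla\varphi(G)$, and let $\varepsilon\to0$. This gives $\mathsf E[\sigma^2\mathbf 1_{\mathcal E}]\le\mathsf E[\sigma\mathbf 1_{\mathcal E}]$, a contradiction.

Thus the claim holds for $(\theta,s)=(0,1)$ and every Lipschitz convex $\varphi$. A translation and a scaling give it for each fixed $(\theta,s)$. Outside one null set of $c$, it then holds for all rational $(\theta,s)$, and the corresponding normalizing integrals are finite. Dominated convergence extends it to all $(\theta,s)$. ∎
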